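\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{Rank-One Approximation of a Punctured Tensor\\ by Gaussian Comparison}
\author{Claude}
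\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under an independence heuristic, Lebeau computed the limiting singular value and
alignments of the rank-one approximation of a spiked tensor with randomly deleted
entries. We give a short, self-contained proof of these formulas by reducing the
problem to the maximization of an explicit function of three variables. The proof
applies down to the predicted threshold and uses no resolvent. The heuristic is
replaced by a condition on the signal alone, which is essentially necessary.
\end{abstract}

\section{Introduction}

A tensor that is too large to be stored can be \emph{punctured}: each entry is kept
with probability $\varepsilon$, and the others are set to zero. One would like to know
what this costs when the aim is to recover a low-rank signal. For a rank-one signal in
Gaussian noise, Lebeau \cite{L} found that puncturing acts on the alignments exactly as
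a multiplication of the signal strength by $\sqrt\varepsilon$. Our goal is a direct
proof of this result.

Fix $\beta>0$ and $\varepsilon\in(0,1]$. The model is
$\cT=\beta\,x_1\otimes x_2\otimes x_3+\cN/\sqrt N$, where the $x_\ell\in\R^{n_\ell}$ are
deterministic unit vectors, $N=n_1+n_2+n_3$, and $\cN$ has independent standard Gaussian
entries. The mask $\cB$ is independent of $\cN$ and has independent
$\mathrm{Bernoulli}(\varepsilon)$ entries. We let $N\to\infty$ with fixed ratios
$c_\ell=n_\ell/N>0$, and we study
\begin{equation}\label{eq:problem}
\min_{\sigma>0,\ \norm{u_1}=\norm{u_2}=\norm{u_3}=1}\
\norm{\cT\odot\cB-\sigma\,u_1\otimes u_2\otimes u_3}_\rF^2 ,
\end{equation}
where $\odot$ is the entrywise product. The main result of \cite{L}, its Theorem~2, gives
the limits of $\sigma^\star$ and $\abs{\scal{x_\ell}{u^\star_\ell}}$ at a critical point
$(\sigma^\star,u^\star)$ when $\beta$ exceeds a threshold $\beta_s$. The derivation follows
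Goulart, Couillet and Comon \cite{GCC} and Seddik, Guillaud and Couillet \cite{SGC}. One
differentiates the critical point with respect to the noise, applies Stein's lemma, and
analyzes the resolvent of a matrix that depends on the critical point. Even for
$\varepsilon=1$, this method assumes that a suitable critical point exists
\cite[Assumption~4]{SGC}. For $\varepsilon<1$, it also assumes that this point is
asymptotically independent of the mask \cite[Heuristic~1]{L}, so that $\cB$ may be replaced
by $\varepsilon$ in contractions. We need this replacement for the signal only.

\begin{assumption}\label{ass}
The spectral norm of $(\cB-\varepsilon)\odot(x_1\otimes x_2\otimes x_3)$ tends to $0$ almost surely.
\end{assumption}

This condition involves neither the noise nor a critical point. It is void for
$\varepsilon=1$, and it holds as soon as two of the three vectors $x_\ell$ have entries that
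are uniformly $o(1/\sqrt{\log N})$. For $\varepsilon<1$, the formulas of \cite{L} are false
unless two of these vectors have uniformly vanishing entries. Both facts are proved in
Proposition~\ref{prop:signal}. Under Assumption~\ref{ass}, Theorem~\ref{thm} below
establishes the formulas at a local minimizer of \eqref{eq:problem} for every
$\beta>\beta_s$, and at all global minimizers above a second explicit threshold.

The proof asks how large the noise can be at given alignments. The Sudakov--Fernique
inequality gives an upper bound, and finitely many orthogonal gradient steps approach it.
Several of these ideas have earlier sources. For symmetric Gaussian tensors, Montanari and
Richard \cite{MR} bounded the likelihood by Gaussian comparison, and Jagannath, Lopatto and
Miolane \cite{JLM} computed its maximum at fixed alignment using spin glass theory. Without
a mask, the value in Proposition~\ref{prop:lower}, its stability condition and its scalar
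recursion are instances of those found by Huang and Sellke \cite{HS1,HS2} for multi-species
spin glasses, by approximate message passing and the Kac--Rice formula. Our construction
uses Gaussian conditioning as in Bolthausen \cite{Bo} and orthogonal steps as in Subag
\cite{Su}. Updating one factor at a time gives an exact energy identity, so that no state
evolution theorem is needed. Finally, the covering of the spheres by subexponentially many
cells comes from the universality proof of Sawhney and Sellke \cite{SS}. Here the noise is
Gaussian given the mask, so a covariance computation replaces their truncation and Lindeberg
arguments. We use no theorem from these papers, nor the limiting spectral distribution
computed in \cite{L}.

\paragraph{Notations.}
The index $\ell$ ranges over $\{1,2,3\}$, and $\Sph$ is the product of the unit spheres of
the $\R^{n_\ell}$. For $u=(u_1,u_2,u_3)$ we write $u^\otimes=u_1\otimes u_2\otimes u_3$ and
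$\rho_\ell(u)=\abs{\scal{x_\ell}{u_\ell}}$. For a tensor $\cA$ we write
$\cA(u)=\scal{\cA}{u^\otimes}$, and $\norm{\cA}=\max_\Sph\cA(u)$ is its spectral norm. A colon
marks a free index, as in $\cA(:,u_2,u_3)\in\R^{n_1}$. Slices and fibers are obtained by fixing
one and two indices respectively. Products and squares of vectors are entrywise. Implicit
constants do not depend on $N$.

\section{Associated Scalar Problem}

\subsection{Signal and Noise after Puncturing}

Set $\lambda=\sqrt\varepsilon\,\beta$ and $\cD=\cB/\varepsilon-1$. Then
\begin{equation}\label{eq:split}
\cY:=\frac{\cT\odot\cB}{\sqrt\varepsilon}=\lambda(x^\otimes+\cE)+\cW,
\qquad \cE=\cD\odot x^\otimes,\qquad \cW=\frac{\cN\odot\cB}{\sqrt{\varepsilon N}},
\end{equation}
and Assumption~\ref{ass} says that $\norm\cE\to0$. Up to an additive constant, the cost in
\eqref{eq:problem} is $(\sigma-\sqrt\varepsilon\,\cY(u))^2-\varepsilon\cY(u)^2$. Hence a local
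maximizer $u^\star$ of $\cY$ on $\Sph$ with $\cY(u^\star)>0$ gives a local minimizer of
\eqref{eq:problem}, with $\sigma^\star=\sqrt\varepsilon\,\cY(u^\star)$. Global minimizers
correspond in the same way to global maximizers of $\cY$.

We shall compare $\cY(u)$ with $F(\rho(u))$, where, for $\rho\in[0,1]^3$,
\[
F(\rho)=\lambda\rho_1\rho_2\rho_3+\Gamma(\rho),\qquad
\Gamma(\rho)=\sum_\ell\sqrt{c_\ell(1-\rho_\ell^2)} .
\]

\subsection{Critical Points and Thresholds}

For $p>0$, let $\gamma_\ell(p)$ be the positive root of $\gamma^2+p\gamma=c_\ell$, and define
the following functions of $p$:
\[
q_\ell=\sqrt{1-\frac{\gamma_\ell^2}{c_\ell}}=\sqrt{\frac{p}{p+\gamma_\ell}},\qquad
\theta_\ell=\frac{1-q_\ell^2}{2-q_\ell^2}=\frac{\gamma_\ell}{p+2\gamma_\ell},\qquad
s=p+\sum_\ell\gamma_\ell,\qquad
\Lambda=\frac{p}{q_1q_2q_3}.
\]
The sum $\theta=\theta_1+\theta_2+\theta_3$ decreases strictly from $3/2$ to $0$. Let $p_s$ be
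the point where $\theta=1$. Differentiation gives $\gamma_\ell'=-\theta_\ell$ and
$pq_\ell'/q_\ell=\theta_\ell$, so that
\[
s'=p\Lambda'/\Lambda=1-\theta .
\]
Thus $s$ and $\Lambda$ both decrease on $(0,p_s]$ and increase to infinity on $[p_s,\infty)$.
Let $p_g>p_s$ be the point where $s$ returns to $s(0+)=\sum_\ell\sqrt{c_\ell}$. The two
thresholds are
\[
\beta_s=\Lambda(p_s)/\sqrt\varepsilon,\qquad \beta_g=\Lambda(p_g)/\sqrt\varepsilon .
\]

\begin{lemma}\label{lem:F}
Let $\lambda=\Lambda(p)$ with $p>p_s$. Then $q(p)$ is a strict local maximizer of $F$, with value
$s(p)$. If $p>p_g$, it is the only global maximizer of $F$ on $[0,1]^3$.
\end{lemma}

\begin{proof}
For $\rho\in(0,1)^3$, put $t=\lambda\rho_1\rho_2\rho_3$ and
$g_\ell=\sqrt{c_\ell(1-\rho_\ell^2)}$. Then
$\rho_\ell\,\partial_\ell F=t-(c_\ell-g_\ell^2)/g_\ell$, which vanishes exactly when
$g_\ell=\gamma_\ell(t)$. So the interior critical points are the $q(t)$ with
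$\Lambda(t)=\lambda$, and $F(q(t))=s(t)$. At such a point, the Hessian in the direction
$(q_\ell h_\ell)_\ell$ equals
\[
t\Big[\Big(\sum_\ell h_\ell\Big)^2-\sum_\ell\frac{h_\ell^2}{\theta_\ell}\Big].
\]
This form is negative definite if $\theta(t)<1$, by Cauchy--Schwarz. It is positive at
$h_\ell=\theta_\ell$ if $\theta(t)>1$. Hence $q(p)$ is a strict local maximizer, and it is the
only interior one.

A global maximizer has no coordinate equal to $1$, because $\partial_\ell F\to-\infty$ there.
If $p>p_g$, it has no zero coordinate either, because $F\le\sum_\ell\sqrt{c_\ell}<s(p)$ at such
points.
\end{proof}

\subsection{Link with the Stieltjes Transforms}

The limits in \cite{L} are written in terms of the Stieltjes transforms
$m_\ell(z)=\int(t-z)^{-1}\mu_\ell(\mathrm dt)$ of finite positive measures that satisfy, with
$\bar m=m_1+m_2+m_3$,
\begin{equation}\label{eq:m}
\varepsilon m_\ell(z)\big(\bar m(z)-m_\ell(z)\big)+zm_\ell(z)+c_\ell=0,
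\qquad z\in\mathbb C\setminus\R .
\end{equation}
The next lemma serves only to translate our formulas into that form.

\begin{lemma}\label{lem:m}
Each $m_\ell$ extends analytically to $\abs z>\sqrt\varepsilon\,s(p_s)$, and
$m_\ell(\sqrt\varepsilon\,s(p))=-\gamma_\ell(p)/\sqrt\varepsilon$ for $p>p_s$.
\end{lemma}

\begin{proof}
By \eqref{eq:m}, the vector $g(z)=-\sqrt\varepsilon\,m(\sqrt\varepsilon z)$ is a fixed point of
the map
\[
\Psi_z(g)_\ell=\frac1z\Big(c_\ell+g_\ell\sum_{k\ne\ell}g_k\Big).
\]
Also, $\gamma(p)$ is a positive fixed point of $\Psi_{s(p)}$. The iterates of $\Psi_z$ started
at $0$ are polynomials in $1/z$, with nonnegative coefficients that are nondecreasing along the
iteration. At $z=s(p_s)$ they are bounded by $\gamma(p_s)$. They therefore converge on
$\abs z>s(p_s)$ to an analytic fixed point $\hat g(z)$, which vanishes at infinity.

On $\{\norm g_\infty\le1\}$ the map $\Psi_z$ is $4/\abs z$-Lipschitz, so it has at most one
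fixed point there when $\abs z>4$. Thus $g(z)=\hat g(z)$ for large $\abs{\Im z}$, and
$\gamma(p)=\hat g(s(p))$ for large $p$. Both identities extend by analyticity.
\end{proof}

\section{Gaussian Process Analysis}

\subsection{Increments of the Punctured Noise}

We use three textbook inequalities.
\begin{itemize}
\item \emph{Sudakov--Fernique} \cite[Theorem~2.2.3]{AT}. If two Gaussian vectors $X,X'$ have the
same mean and $\E(X_i-X_j)^2\le\E(X'_i-X'_j)^2$ for all $i,j$, then
$\E\max_iX_i\le\E\max_iX'_i$.
\item \emph{Concentration} \cite[Theorems~5.6 and~6.10]{BLM}. If $\varphi$ is $L$-Lipschitz and
$Z$ is a standard Gaussian vector, then
$\mathbb P(\varphi(Z)>\E\varphi(Z)+t)\le e^{-t^2/(2L^2)}$ for $t>0$. The same holds if $\varphi$
is also convex and $Z$ has independent coordinates in $[0,1]$.
\item \emph{Matrix norms} \cite[Theorem~4.4.5]{V}. A matrix with at most $N$ rows and columns and
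independent centered entries bounded by $b$ has norm at most $Cb\sqrt N$ with probability at
least $1-2e^{-N}$, where $C$ is an absolute constant.
\end{itemize}

Call the mask \emph{regular} if every slice of $\cD$ has norm at most $C_0\sqrt N$, with
$C_0=C/\varepsilon$, and every fiber of $\cD$ has a sum of absolute value at most $N^{2/3}$. By
the last two inequalities and a union bound, the probability that the mask is not regular is
summable in $N$. \emph{Until the end of Section~\ref{sec:lower}, expectations are conditional on
a regular mask}, and all estimates are uniform over such masks. Summing over slices gives
\begin{equation}\label{eq:slice}
\abs{\cD(b_1,b_2,b_3)}\le C_0\sqrt N\,\norm{b_1}_1\norm{b_2}\,\norm{b_3},
\end{equation}
and likewise with the $1$-norm on $b_2$ or on $b_3$.

Let $\tau=N^{-1/3}$. Given a triple $a$ with $\norm{a_\ell}\le1$, define the cell
\[
K_a=\{u\in\Sph:\ \norm{u_\ell-a_\ell}_\infty\le\tau\text{ for all }\ell\}
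\]
and the vectors $d_1=\cD(:,a_2^2,a_3^2)$, $d_2=\cD(a_1^2,:,a_3^2)$ and $d_3=\cD(a_1^2,a_2^2,:)$.
Within a cell, the mask acts on the increments of the noise only through these vectors.

\begin{lemma}\label{lem:incr}
Uniformly in $a$ and in $u,v\in K_a$,
\[
N\,\E\big(\cW(u)-\cW(v)\big)^2
=\norm{u^\otimes-v^\otimes}_\rF^2+\sum_\ell\scal{d_\ell}{(u_\ell-v_\ell)^2}+O(N^{-1/6}).
\]
\end{lemma}

\begin{proof}
We have $N\,\E[\cW(u)\cW(v)]=\scal{u^\otimes}{v^\otimes}+\cD(u_1v_1,u_2v_2,u_3v_3)$. The vector
$h_\ell=u_\ell v_\ell-a_\ell^2=(u_\ell-a_\ell)v_\ell+a_\ell(v_\ell-a_\ell)$ satisfies
$\norm{h_\ell}_1\le2$ and $\norm{h_\ell}\le2\tau$. Expand by trilinearity. By \eqref{eq:slice},
each term containing at least two of the $h_\ell$ is $O(\sqrt N\tau^2)$, so
\[
\cD(u_1v_1,u_2v_2,u_3v_3)
=\cD(a_1^2,a_2^2,a_3^2)+\sum_\ell\scal{d_\ell}{u_\ell v_\ell-a_\ell^2}+O(N^{-1/6}).
\]
Apply this to the pairs $(u,u)$, $(v,v)$ and $(u,v)$.
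\end{proof}

The error term is harmless, by the following variant of a bound of Chatterjee \cite{Ch}.

\begin{lemma}\label{lem:SF}
Let $X,X'$ be centered Gaussian processes on a nonempty compact set $K\subset\Sph$, whose
Lipschitz constants have expectation $O(N)$. Let $f$ be deterministic and $O(1)$-Lipschitz. If
$N\,\E(X(u)-X(v))^2\le N\,\E(X'(u)-X'(v))^2+O(N^{-1/6})$ on $K$, then
\[
\E\max_K(X-f)\le\E\max_K(X'-f)+O\big(N^{-1/12}\sqrt{\log N}\big).
\]
\end{lemma}

\begin{proof}
Replace $K$ by an $N^{-2}$-net with $e^{O(N\log N)}$ points. This changes both expectations by
$O(1/N)$. At each point of the net, add to $X'$ an independent centered Gaussian variable of
variance $O(N^{-7/6})$, large enough for Sudakov--Fernique to apply. The expected maximum of the
added variables is $O(N^{-7/12}\sqrt{N\log N})$.
\end{proof}

All processes below are sums of trilinear and linear forms whose coefficient arrays have
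expected Euclidean norm $O(N)$, so they satisfy the Lipschitz condition.

\subsection{Upper Bound on the Noise}

\begin{proposition}\label{prop:upper}
Almost surely, $\limsup_N\max_{u\in\Sph}\big[\cW(u)-\Gamma(\rho(u))\big]\le0$. In particular,
$\norm\cW\le2$ for all large $N$.
\end{proposition}

\begin{proof}
The function $f(u)=\Gamma(\rho(u))=\sum_\ell\sqrt{c_\ell}\,
\norm{u_\ell-\scal{x_\ell}{u_\ell}x_\ell}$ is $1$-Lipschitz on $\Sph$ and at most $\sqrt3$.

Fix a nonempty cell $K_a$. The entries of $1+d_\ell$ lie in $[0,1/\varepsilon]$. Let
$X'(u)=\sum_\ell\scal{\xi_\ell}{u_\ell}$, where the $\xi_{\ell,i}$ are independent centered
Gaussian variables with variances $(1+d_{\ell,i})/N$. Two applications of the inequality
$1-rr'\le(1-r)+(1-r')$, valid for $r,r'\le1$, give
$\norm{u^\otimes-v^\otimes}_\rF^2\le\sum_\ell\norm{u_\ell-v_\ell}^2$ on $\Sph$. Hence, by
Lemmas~\ref{lem:incr} and~\ref{lem:SF},
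\[
\E\max_{K_a}(\cW-f)\le\E\max_{\Sph}(X'-f)+o(1)
\le\sum_\ell\E\Big[\abs{\scal{\xi_\ell}{x_\ell}}+\big|\norm{\xi_\ell}-\sqrt{c_\ell}\big|\Big]+o(1).
\]
The variable $\scal{\xi_\ell}{x_\ell}$ has variance $O(1/N)$. The bound on the fiber sums gives
$\abs{\sum_id_{\ell,i}}\le N^{2/3}$, so $\norm{\xi_\ell}^2$ has mean $c_\ell+O(N^{-1/3})$ and
variance $O(1/N)$. The right-hand side is therefore $o(1)$, uniformly in $a$.

Every $u\in\Sph$ lies in the cell $K_a$ whose center is obtained by rounding the coordinates of
$u$ toward zero to multiples of $\tau$. The integer vector $a/\tau\in\mathbb Z^N$ satisfies
$\norm{a/\tau}_1\le\norm{a/\tau}^2\le3N^{2/3}$. So $\Sph$ is covered by at most
$(2N+1)^{3N^{2/3}}=e^{o(N)}$ cells. On each of them, $\max_{K_a}(\cW-f)$ is an
$(\varepsilon N)^{-1/2}$-Lipschitz function of $\cN$, so it exceeds its mean by $\eta>0$ with
probability at most $e^{-\varepsilon\eta^2N/2}$. A union bound and the Borel--Cantelli lemma
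finish the proof.
\end{proof}

\subsection{Lower Bound on the Noise}\label{sec:lower}

We measure the spread of the signal by
$\kappa=\max_{k\ne\ell}\norm{x_k}_\infty\norm{x_\ell}_\infty$. Some fiber of $x^\otimes$ has
norm $\kappa$, and the entries of $\cD$ are $-1$ or $1/\varepsilon-1$. Therefore
\begin{equation}\label{eq:kappa}
\norm\cE\ge\min(1,1/\varepsilon-1)\,\kappa ,
\end{equation}
and Assumption~\ref{ass} implies that $\varepsilon=1$ or $\kappa\to0$.

\begin{proposition}\label{prop:lower}
Suppose that $\varepsilon=1$ or $\kappa\to0$, and let $q=q(p)$ with $p>p_s$. Almost surely,
\[
\liminf_N\ \max\big\{\cW(u):u\in\Sph,\ \scal{x_\ell}{u_\ell}=q_\ell\text{ for all }\ell\big\}
\ \ge\ \Gamma(q).
\]
\end{proposition}

\begin{proof}
Let $a_\ell=q_\ell x_\ell$, and let $K$ be the set of $u\in K_a$ with
$\scal{x_\ell}{u_\ell}=q_\ell$ for all $\ell$. We first find a good point of $K$ for the
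unpunctured noise $\cG=\cN/\sqrt N$, and then restore the mask.

\emph{Step 1: orthogonal gradient steps.}
Put $\alpha_\ell=\sqrt{(1-q_\ell^2)/c_\ell}$. Start from $u=a$ and $V_\ell=\R x_\ell$, and update
the modes in the cyclic order $1,2,3,1,\dots$ An update of mode $1$ is
\[
h=\mathrm{Proj}_{V_1^\perp}\,\cG(:,u_2,u_3),\qquad
u_1\leftarrow u_1+\alpha_1h,\qquad V_1\leftarrow V_1+\R h,
\]
and the other modes are updated in the same way. The space $V_\ell$ contains the current value
of $u_\ell$ and all earlier ones. The update above adds $\alpha_1\norm h^2$ to $\cG(u)$ and
$\alpha_1^2\norm h^2$ to $\norm{u_1}^2$. So, at all times,
\begin{equation}\label{eq:energy}
\cG(u)=\cG(a)+\sum_\ell\frac{\norm{u_\ell}^2-q_\ell^2}{\alpha_\ell}.
\end{equation}
Here $\cG(a)\to0$ in probability, and the sum equals $\Gamma(q)$ if the three norms equal $1$.

\emph{Step 2: the norms approach $1$.}
Let $M_t$ be the value of $u_2\otimes u_3$ at the $t$-th update of mode $1$. Put $M_0=0$ and
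$\Delta_t=M_t-M_{t-1}$. Each increment of a factor is orthogonal to its earlier values, so
$\scal{M_j}{M_t}=\norm{M_j}_\rF^2$ for $j\le t$. Thus the $\Delta_t$ are pairwise orthogonal.

Just before the $t$-th update of mode $1$, the vector $\cG(:,M_{t-1})$ already lies in $V_1$.
Hence $h=\mathrm{Proj}_{V_1^\perp}\cG(:,\Delta_t)$: this update reads only the projection of
$\cG$ on the subspace $V_1^\perp\otimes\Delta_t$. Earlier updates of mode $1$ read subspaces of
$\R^{n_1}\otimes\Delta_j$ with $j<t$. Earlier updates of the other modes read subspaces of
$V_1\otimes\R^{n_2}\otimes\R^{n_3}$. So each update reads a subspace that is determined by the
earlier readings and orthogonal to all earlier subspaces. Projections of $\cG$ on orthogonal
subspaces are independent. By induction, the unread component of $\cG$ is therefore still
centered and isotropic Gaussian, with variance $1/N$, given the earlier readings.

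Consequently, given the past, $N\norm h^2$ is $\norm{\Delta_t}_\rF^2$ times a $\chi^2$ variable
with $n_1-\dim V_1\ge n_1-t$ degrees of freedom. Sum over the updates of mode $1$, using
$\sum_{j\le t}\norm{\Delta_j}_\rF^2=\norm{M_t}_\rF^2$. For fixed $t$, just after the $t$-th of
these updates,
\[
\norm{u_1}^2=q_1^2+\big(1-q_1^2+o_{\mathbb P}(1)\big)\norm{u_2}^2\norm{u_3}^2 .
\]
After any fixed number of updates, the $\norm{u_\ell}^2$ thus converge in probability to numbers
$r_\ell$. These start at $q_\ell^2$ and are updated cyclically by
\[
r_\ell\leftarrow q_\ell^2+(1-q_\ell^2)\prod_{k\ne\ell}r_k .
\]
They are nondecreasing and at most $1$, so they tend to a fixed point $(1-\delta_\ell)_\ell$ as
the number of updates grows. It satisfies
$0\le\delta_\ell\le(1-q_\ell^2)\sum_{k\ne\ell}\delta_k$, that is,
$0\le\delta_\ell\le\theta_\ell(\delta_1+\delta_2+\delta_3)$. Summing over $\ell$ and using
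$\theta<1$ gives $\delta=0$.

\emph{Step 3: normalization.}
Let $\omega_\ell$ be the unit vector in the direction of $u_\ell-a_\ell$, and put
$\tilde u_\ell=a_\ell+\sqrt{1-q_\ell^2}\,\omega_\ell$. Orthogonal maps of $\R^{n_\ell}$ that fix
$x_\ell$ preserve the law of $\cG$ and commute with the construction. So $\omega_\ell$ is uniform
on the unit sphere of $x_\ell^\perp$. With probability tending to $1$, its entries are
$O(\sqrt{\log N/N})$, and then $\tilde u\in K$.

Moreover, $\norm{\tilde u_\ell-u_\ell}$ tends in probability to
$\sqrt{1-q_\ell^2}-\sqrt{r_\ell-q_\ell^2}$, and $\norm\cG\le2$ for large $N$ by
Proposition~\ref{prop:upper} with $\varepsilon=1$. Given $\eta>0$, a large fixed number of updates
and \eqref{eq:energy} therefore give $\max_K\cG\ge\Gamma(q)-\eta$ with probability tending to $1$.
By concentration, $\E\max_K\cG\ge\Gamma(q)-o(1)$.

\emph{Step 4: restoring the mask.}
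If $\varepsilon=1$, then $d_\ell=0$. Otherwise, \eqref{eq:slice} gives
$\norm{d_1}\le C_0\sqrt N\min(\norm{x_2}_\infty,\norm{x_3}_\infty)\le C_0\sqrt{N\kappa}$, and
similarly for $d_2$ and $d_3$. In both cases, $\norm{d_\ell}_1=o(N)$. Let the $\xi_{\ell,i}$ now
be independent centered Gaussian variables, independent of $\cN$, with variances
$\abs{d_{\ell,i}}/N$. Then $\E\norm{\xi_\ell}\to0$. By Lemma~\ref{lem:incr}, we may apply
Lemma~\ref{lem:SF} with $X=\cG$, $X'(u)=\cW(u)+\sum_\ell\scal{\xi_\ell}{u_\ell}$ and $f=0$. It gives
\[
\E\max_K\cW\ge\E\max_K\cG-\sum_\ell\E\norm{\xi_\ell}-o(1)\ge\Gamma(q)-o(1).
\]
Gaussian concentration and the Borel--Cantelli lemma finish the proof.
\end{proof}

\subsection{Recovery of the Spike}

We can now prove the main theorem of \cite{L}.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold and let $\beta>\beta_s$. Let $p>p_s$ solve
$\Lambda(p)=\sqrt\varepsilon\,\beta$, and put $\sigma_\infty=\sqrt\varepsilon\,s(p)$ and
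$q_\ell=q_\ell(p)$. These numbers satisfy
\begin{equation}\label{eq:formulas}
q_\ell^2=1-\frac{\varepsilon\,m_\ell(\sigma_\infty)^2}{c_\ell},\qquad
\sigma_\infty+\varepsilon\,\bar m(\sigma_\infty)-\varepsilon\beta\,q_1q_2q_3=0 .
\end{equation}
Almost surely, Problem \eqref{eq:problem} has for all large $N$ a local minimizer, hence a
critical point, $(\sigma^\star,u^\star)$ such that
\begin{equation}\label{eq:limits}
\sigma^\star\to\sigma_\infty,\qquad \abs{\scal{x_\ell}{u_\ell^\star}}\to q_\ell
\quad(\ell=1,2,3).
\end{equation}
If $\beta>\beta_g$, then almost surely every sequence of global minimizers satisfies
\eqref{eq:limits}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:m}, the identities \eqref{eq:formulas} read $q_\ell^2=1-\gamma_\ell^2/c_\ell$
and $s-\sum_\ell\gamma_\ell=\Lambda q_1q_2q_3$. Both hold by definition.

By Lemma~\ref{lem:F}, the point $q$ has a compact neighborhood $Q\subset[0,1]^3$ on which it is
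the only maximizer of $F$. If $\beta>\beta_g$, take $Q=[0,1]^3$. Let $u^\star$ be any maximizer
of $\cY$ on $\{u\in\Sph:\rho(u)\in Q\}$. By \eqref{eq:split}, Assumption~\ref{ass} and
Propositions~\ref{prop:lower} and~\ref{prop:upper}, almost surely,
\[
F(q)-o(1)\ \le\ \cY(u^\star)\ \le\ F(\rho(u^\star))+o(1)\ \le\ F(q)+o(1).
\]
Hence $\cY(u^\star)\to F(q)=s(p)>0$ and, by compactness of $Q$, $\rho(u^\star)\to q$. For large
$N$, the point $\rho(u^\star)$ is interior to $Q$, so $u^\star$ is a local maximizer of $\cY$ on
$\Sph$. This proves \eqref{eq:limits} with $\sigma^\star=\sqrt\varepsilon\,\cY(u^\star)$. When
$Q=[0,1]^3$, the point $u^\star$ is an arbitrary global maximizer.
\end{proof}

\begin{remark}[The threshold]
The value $\beta_s$ cannot be lowered. Indeed, take a real solution of \eqref{eq:m} at
$z=\sigma_\infty$ and of \eqref{eq:formulas}, with all $q_\ell>0$, and put $p=\lambda q_1q_2q_3$.
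Then $g_\ell=-\sqrt\varepsilon\,m_\ell$ satisfies $g_\ell^2+pg_\ell=c_\ell$ and
$g_\ell^2<c_\ell$. So $g_\ell=\gamma_\ell(p)$ and $\lambda=\Lambda(p)\ge\Lambda(p_s)$.

For $c_1=c_2=c_3$ we find $p_s=1/\sqrt6$, which gives $\beta_s=2/\sqrt{3\varepsilon}$ and
$q_\ell(p_s)=1/\sqrt2$, as in \cite{L}. In this case $p_g=\sqrt3/2$ and
$\beta_g=4/(3\sqrt\varepsilon)$.
\end{remark}

\subsection{Signal Spread vs.\ Puncturing}

It remains to say which signals satisfy Assumption~\ref{ass}. Some restriction is needed: if
$x^\otimes$ has a single nonzero entry, the mask erases it with probability $1-\varepsilon$. The
following result, which was not used above, shows that $\kappa\to0$ is the exact condition for
convergence in probability.

\begin{proposition}\label{prop:signal}
Let $\varepsilon<1$.
\begin{enumerate}
\item If $\kappa\to0$, the conclusions of Theorem~\ref{thm} hold in probability, without
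Assumption~\ref{ass}. If $\kappa\sqrt{\log N}\to0$, then Assumption~\ref{ass} holds.
\item Conversely, suppose that for every large $\beta$ some critical points of
\eqref{eq:problem} satisfy \eqref{eq:limits} in probability. Then $\kappa\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Label the modes so that $\norm{x_2}_\infty,\norm{x_3}_\infty\le\sqrt\kappa$, and let $A_i$ be
the matrix $(\cD_{ijk}\,x_{2,j}\,x_{3,k})_{j,k}$. By Cauchy--Schwarz,
$\norm\cE^2\le\sum_ix_{1,i}^2\norm{A_i}^2$. In the expansion of
$\E\operatorname{tr}[(A_iA_i^\top)^2]$, a term vanishes unless its two row indices or its two
column indices coincide. Thus
\[
\E\norm{A_i}^4\le\varepsilon^{-4}\big(\norm{x_2}_4^4+\norm{x_3}_4^4\big)\le2\varepsilon^{-4}\kappa .
\]
So $\E\norm\cE\to0$, and the proof of Theorem~\ref{thm} applies with errors that vanish in
probability. Finally, $\norm\cE$ is a convex and $\kappa/\varepsilon$-Lipschitz function of $\cB$.
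If $\kappa\sqrt{\log N}\to0$, concentration and Borel--Cantelli give $\norm\cE\to0$ almost surely.

2. A critical point satisfies
$\cY(:,u_2^\star,u_3^\star)=\varepsilon^{-1/2}\sigma^\star u_1^\star$. Divide this by $\lambda$ and
use \eqref{eq:split}. As $\beta\to\infty$, we have $q_\ell\to1$ and $s(p)/\lambda\to1$. Also,
$\norm{x^\otimes+\cE}\le1/\varepsilon$, and $\norm\cW\le2$ for large $N$. Given $\eta\in(0,1)$, a
large enough $\beta$ therefore shows that $x_1+\cE(:,x_2,x_3)$ is within $\eta$ of $\pm x_1$ with
probability tending to $1$. The sign is $+$, because the inner product of this vector with $x_1$
is $\varepsilon^{-1}\cB(x_1^2,x_2^2,x_3^2)\ge0$.

The vector $\cE(:,x_2,x_3)$ does not depend on $\beta$, so it tends to $0$ in probability. Since
it is bounded,
\[
\frac{1-\varepsilon}{\varepsilon}\,\norm{x_2}_4^4\norm{x_3}_4^4=\E\norm{\cE(:,x_2,x_3)}^2\to0 .
\]
Hence $\norm{x_2}_\infty\norm{x_3}_\infty\to0$, and likewise for the other two pairs.
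\end{proof}

\section{Conclusion and Perspectives}

The limits found in \cite{L} are given by the location and the height of the interior local
maximum of $F$. This function depends on $\beta$ and $\varepsilon$ only through
$\sqrt\varepsilon\,\beta$, which explains the cost of puncturing. The single inequality $\theta<1$
makes the Hessian of $F$ negative definite and drives the gradient steps to the unit spheres.
This is why the proof reaches $\beta_s$.

We do not claim that $\beta_g$ is the exact point at which the informative optimum becomes
global. Locating that point would require a sharp version of Proposition~\ref{prop:upper} at small
alignments, as obtained in \cite{JLM} for symmetric tensors. It would also be interesting to let
$\varepsilon$ vanish with $N$, or to let the mask depend on the data, in which case the noise is
no longer Gaussian given the mask.

{\small
\begin{thebibliography}{99}
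\bibitem{AT} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{Bo} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the
Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford
University Press, 2013.
\bibitem{Ch} S.~Chatterjee. An error bound in the Sudakov--Fernique inequality.
arXiv:math/0510424, 2005.
\bibitem{GCC} J.~H. de Morais Goulart, R.~Couillet and P.~Comon. A random matrix perspective on
random tensors. arXiv:2108.00774, 2021.
\bibitem{HS1} B.~Huang and M.~Sellke. Optimization algorithms for multi-species spherical spin
glasses. arXiv:2308.09672, 2023.
\bibitem{HS2} B.~Huang and M.~Sellke. Strong topological trivialization of multi-species spherical
spin glasses. arXiv:2308.09677, 2023.
\bibitem{JLM} A.~Jagannath, P.~Lopatto and L.~Miolane. Statistical thresholds for tensor PCA.
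\emph{Ann. Appl. Probab.} 30, 2020.
\bibitem{L} H.~Lebeau. Performance of rank-one tensor approximation on incomplete data.
arXiv:2504.07818, 2025.
\bibitem{MR} A.~Montanari and E.~Richard. A statistical model for tensor PCA. \emph{Advances in
Neural Information Processing Systems} 27, 2014.
\bibitem{SS} M.~Sawhney and M.~Sellke. Free energy universality of spherical spin glasses.
arXiv:2408.13701, 2024.
\bibitem{SGC} M.~E.~A. Seddik, M.~Guillaud and R.~Couillet. When random tensors meet random
matrices. arXiv:2112.12348, 2021.
\bibitem{Su} E.~Subag. Following the ground states of full-RSB spherical spin glasses.
\emph{Comm. Pure Appl. Math.} 74, 2021.
\bibitem{V} R.~Vershynin. \emph{High-Dimensional Probability}, first edition. Cambridge University
Press, 2018.
\end{thebibliography}
}

\end{document}
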